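\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}

\title{H2 Is the Only Symmetric Norm Whose Optimal\\
Fully Decentralized Matching Model Is Always Rational}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We find all symmetric norms (rearrangement invariant norms of the singular
values of a frequency response) for which every well-posed structured model
matching problem with rational coefficients has a rational optimal solution.
The matching model is square, and its sparsity pattern is any pattern
containing the diagonal. If the pattern is not nested, as for a diagonal
model of size at least two, the H2 norm is the only such norm, up to scaling.
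If the pattern is nested, as in centralized control, the norms in question are
exactly the lower envelopes of non-decreasing functions of the H-Infinity
entropies. The norm is not assumed to be smooth or to be given by an integral.
\end{abstract}

\subsection*{Notation and terminology}
As in \cite{Meg13}, $\mathbb D$ is the open unit disc and $\mathbb T$ is the
unit circle. The class $\mathbf H^\infty_{m\times k}$ consists of the bounded
analytic $m$-by-$k$ matrix functions on $\mathbb D$ with real Taylor
coefficients. Those which are continuous up to $\mathbb T$ form
$\mathbf A_{m\times k}$, and the rational ones form $\mathbf{RA}_{m\times k}$.
{\sl Order} means McMillan degree. We write $M'$ for the conjugate transpose
of $M$, $[M]_{i,r}$ for its entries, $I_n$ for the identity matrix, and $J_2$
for the matrix which swaps two coordinates. The symbol $\E$ stands for
averaging with respect to the uniform probability measure. Inequalities
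between vectors are entrywise, and a vector is {\sl constant} if all its
entries are equal.

For a bounded function $f$ on a probability space, let
$f^\downarrow:[0,1]\to[0,\infty)$ be the non-increasing rearrangement of
$|f|$. A {\sl symmetric gauge} is a functional
\[ \rho(f)=\sup_{g\in\mathcal G}\int_0^1 g(\tau)f^\downarrow(\tau)\,d\tau, \]
where $\mathcal G$ is any set of non-negative non-increasing functions for
which $\rho(1)=1$. Up to scaling, every rearrangement invariant Banach
function norm on $[0,1]$ has this form \cite[Chapter 2, Section 4]{BS88}.
We will use three standard properties.
\begin{itemize}
\item[(R1)] $\E|f|\le\rho(f)\le\|f\|_\infty$.
\item[(R2)] If $\int_0^\tau f_1^\downarrow\le\int_0^\tau f_2^\downarrow$ for
all $\tau$, then $\rho(f_1)\le\rho(f_2)$. In particular, $\rho$ is monotone,
and it does not increase when $f$ is averaged over the cells of a finite
partition.
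\item[(R3)] If $f_\nu\to f$ almost everywhere, then
$\rho(f)\le\liminf\rho(f_\nu)$.
\end{itemize}
For a bounded $p$-by-$d$ matrix function $T$ on $\mathbb T$, let
$\sigma_T(w,i)$, $i=1,\dots,d$, be the square roots of the eigenvalues of
$T(w)'T(w)$. We view $\sigma_T$ as a function on
$\mathbb T\times\{1,\dots,d\}$, and call
\[ \|T\|_\rho=\rho(\sigma_T) \]
a {\sl symmetric norm}. It is a norm by (R2) and the Ky Fan inequalities. The
gauges $L^2$ and $L^\infty$ give the H2 norm (divided by $\sqrt d$) and the
H-Infinity norm.

For $\gamma>\|f\|_\infty$ define $e_\gamma(f)\in[0,\gamma)$ by
\[ \log\left(\gamma^2-e_\gamma(f)^2\right)=\E\log\left(\gamma^2-|f|^2\right), \]
and put $e_\gamma(T)=e_\gamma(\sigma_T)$. For fixed $\gamma$, this is an
increasing function of the usual {\sl entropy}
$-\E\log\det(I_d-\gamma^{-2}T'T)$.

A {\sl pattern} is a set $\cS\subset\{1,\dots,m\}\times\{1,\dots,k\}$. A
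matrix function $Q$ {\sl obeys} $\cS$ if $[Q]_{i,r}\equiv0$ for
$(i,r)\notin\cS$. The pattern is {\sl nested} if the sets
$\{r:(i,r)\in\cS\}$, $i=1,\dots,m$, are totally ordered by inclusion.

\section{Introduction}
Let $L_0\in\mathbf{RA}_{p\times d}$, $L_1\in\mathbf{RA}_{p\times m}$ and
$L_2\in\mathbf{RA}_{k\times d}$. We study the structured model matching
problem
\begin{equation}\label{mm}
\|L_0+L_1QL_2\|_\rho\to\min,\qquad
Q\in\mathbf H^\infty_{m\times k},\quad Q\text{ obeys }\cS,
\end{equation}
always under the well-posedness condition
\begin{equation}\label{wp}
L_1(w)'L_1(w)>0,\quad L_2(w)L_2(w)'>0\qquad\forall~w\in\mathbb T.
\end{equation}
Feedback design under a quadratically invariant sparsity constraint leads to
problems of this form \cite{RL06}. The pattern tells which actuator may use
which sensor, and a rational $Q$ corresponds to a controller with finitely
many states.

Without a sparsity constraint, rational optimal solutions exist for the H2
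and H-Infinity norms, for the entropy \cite{GM89}, and for the anisotropic
norms \cite{VKS96}. For the H2 norm they exist under every pattern, because
stacking the columns of the error removes the constraint \cite{RL06,LL13}.
For nested patterns, Scherer \cite{Sch13} bounded the order of H-Infinity
suboptimal controllers independently of the performance level, and Lessard
\cite{Les14} gave a state space solution of the two-player minimum entropy
problem.

In the opposite direction, Megretski \cite{Meg13} answered a question of Lall
by exhibiting an H-Infinity problem with a diagonal $2$-by-$2$ model and no
rational optimum. Non-rational optima are also known for some centralized
criteria, among them mixed H2/H-Infinity control \cite{Meg94} and Wasserstein
distributionally robust regret \cite{KHMH24}. Each of these results concerns
one particular cost. They leave open whether a finite order theory of optimal
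decentralized control could be recovered by choosing a different measure of
robust performance.

We show that no symmetric norm other than H2 will do. For a diagonal model of
size at least two, every other symmetric norm admits a problem without a
rational optimum. More generally, for square patterns containing the
diagonal, we list all pairs of a symmetric norm and a pattern for which a
rational optimum always exists. The list shows that the two known
mechanisms, stacking of columns and entropy minimization with nested
information, account for every such pair.

The main difficulty is that a general gauge is neither differentiable nor
additive over frequencies, so there is no fixed optimality equation whose
solutions could be examined. We use a rearrangement argument instead. It
shows that, at a rational optimum, one rational function is constant on the
real level sets of another. For generic data, L\"uroth's theorem forces the
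two functions to be affinely related. This relation turns out to determine
the form of the gauge.

\section{Main Results}
The positive results rest on the following property of entropy. Its
centralized and two-player versions are in \cite{GM89,Les14}. We include a
proof, since we need all nested patterns and an order bound which does not
depend on $\gamma$.

\begin{lem}\label{lem:ent}
Let $\cS$ be nested, let (\ref{wp}) hold, and suppose that some
$Q_0\in\mathbf H^\infty_{m\times k}$ obeying $\cS$ satisfies
$\|L_0+L_1Q_0L_2\|_\infty<\gamma$. Among all $Q$ with these properties,
$e_\gamma(L_0+L_1QL_2)$ is minimized by a rational $Q_\gamma$. The order of
$Q_\gamma$ has a bound which depends only on the dimensions and orders of
$L_0,L_1,L_2$.
\end{lem}

Fix $d$, $m$ and $k\le d$. We call the pair $(\rho,\cS)$ {\sl rational} if,
for every $p$ and all $L_0,L_1,L_2$ satisfying (\ref{wp}), the infimum in
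(\ref{mm}) is attained at some $Q\in\mathbf{RA}_{m\times k}$.

Only attainment is at issue here, as polynomial models always approach the
infimum. Indeed, let $T=L_0+L_1QL_2$. For $0<\tau<1$ the function $T(\tau w)$
is an average of rotations of $T$, so its norm is at most $\|T\|_\rho$. Its
difference from $L_0(w)+L_1(w)Q(\tau w)L_2(w)$ tends to zero uniformly as
$\tau\to1$, and $Q(\tau w)$ is a uniform limit of its Taylor polynomials.

\begin{thm}\label{thm:diag}
Let $d=m=k\ge2$, let $\cS$ be the diagonal pattern, and let $\rho$ be a
symmetric gauge. The pair $(\rho,\cS)$ is rational if and only if $\rho$ is
the $L^2$ norm.
\end{thm}

The negative answer of \cite{Meg13} corresponds to $\rho=L^\infty$ and $d=2$.
Theorem~\ref{thm:diag} is one case of a classification which also covers
centralized control. Call a symmetric gauge {\sl entropic} if there is a
function $F(e,\gamma)$, defined for $0\le e<\gamma$ and non-decreasing in
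$e$, such that
\begin{equation}\label{entropic}
\rho(f)=\inf_{\gamma>\|f\|_\infty}F\left(e_\gamma(f),\gamma\right)
\qquad\text{for all bounded } f.
\end{equation}
Also put $\phi(\rho)=\lim_{\delta\downarrow0}\rho(\mathbf 1_{[0,\delta]})$,
where $\mathbf 1_{[0,\delta]}$ is an indicator function on $[0,1]$.

\begin{thm}\label{thm:class}
Let $d=m=k\ge1$, let $\cS$ contain the diagonal, and let $\rho$ be a
symmetric gauge.
\begin{itemize}
\item[(a)] If $\cS$ is nested, then $(\rho,\cS)$ is rational if and only if
$\rho$ is entropic. In that case, an optimal model can be found among the
limits of the minimum entropy models $Q_\gamma$.
\item[(b)] If $\cS$ is not nested, then $(\rho,\cS)$ is rational if and only
if $\rho$ is the $L^2$ norm.
\item[(c)] The only entropic gauge with $\phi(\rho)=0$ is the $L^2$ norm.
Every entropic gauge satisfies (\ref{entropic}) with
\begin{equation}\label{canon}
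F(e,\gamma)=\lim_{\delta\downarrow0}
\rho\left(e+(\gamma-e)\mathbf 1_{[0,\delta]}\right).
\end{equation}
\end{itemize}
The ``if'' statements in (a) and (b) hold for all dimensions, whether or not
$\cS$ contains the diagonal. They provide an optimal model whose order is
bounded in terms of the dimensions and orders of $L_0,L_1,L_2$ alone.
\end{thm}

For example, $F(e,\gamma)^2=\kappa e^2+(1-\kappa)\gamma^2$ gives the
H-Infinity norm for $\kappa=0$, and the anisotropic norms for $0<\kappa<1$.
For $\kappa=1$ it gives the H2 norm, because $e_\gamma(f)\ge\|f\|_2$ by
Jensen's inequality, and $e_\gamma(f)\to\|f\|_2$ as $\gamma\to\infty$.

By (c), the gauges $L^\alpha$ with $1\le\alpha<\infty$, $\alpha\ne2$, are not
entropic, and neither are the averages $\tau^{-1}\int_0^\tau f^\downarrow$.
The gauge $(\|f\|_2+\|f\|_\infty)/2$ is not entropic either: (\ref{canon})
gives $F=(e+\gamma)/2$, and then (\ref{entropic}) fails for
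$f=\mathbf 1_{[0,1/2]}$. For all of these, a rational optimum can fail to
exist even when $Q$ is scalar.

For the entropic gauges, the obstruction comes from decentralization, and one
example serves for all of them. It uses the swap symmetry of \cite{Meg13}.

\begin{thm}\label{thm:ex}
Let $\rho$ be an entropic gauge other than the $L^2$ norm, let $\cS$ be the
diagonal $2$-by-$2$ pattern, and let
\[ L_0(w)=\begin{bmatrix}I_2\\ I_2+wJ_2\end{bmatrix},\qquad
L_1(w)=\begin{bmatrix}wI_2\\ 0\end{bmatrix},\qquad L_2=I_2. \]
Then no rational $Q$ is optimal in (\ref{mm}). The minimum is attained at
$Q=qI_2$, where $q\in\mathbf A$ and, for some $\Gamma>2$ and
$\lambda\in(0,1]$,
\[ \left|1+e^{j\theta}q(e^{j\theta})\right|^2=
\frac{(1+\lambda)\Gamma-\sqrt{(1-\lambda)^2\Gamma^2+16\lambda\cos^2\theta}}2 . \]
\end{thm}

Whenever (\ref{mm}) has no rational optimum, the orders along every
minimizing sequence of rational models tend to infinity (see Step 1 of
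Section~\ref{sec:class}). The symmetry of the norm cannot be dropped from
Theorem~\ref{thm:diag}. For instance, the maximum over $\mathbb T$ of the
Frobenius norm of $T$ is the H-Infinity norm of the stacked columns of $T$,
so it has rational optima under every pattern.

\section{Appendix}
We first prove Lemma~\ref{lem:ent}. Sections
\ref{sec:alg}--\ref{sec:gauge} show that rationality forces a gauge to be
entropic, and the last two sections complete the proofs of the theorems.
Standard facts about the complex Hardy spaces $\mathcal H^\alpha$ can be
found in \cite{Dur70}.

\subsection{Proof of Lemma~\ref{lem:ent}}
Dividing $L_0$ and $L_1$ by $\gamma$, we assume that $\gamma=1$. Replacing
$Q_0(w)$ with $Q_0(\tau w)$ for $\tau$ close to $1$, we assume that $Q_0$ is
continuous on $\mathbb T$. Put $T_0=L_0+L_1Q_0L_2$. Within this proof, $Q$ may
have complex Taylor coefficients.

\paragraph{Step 1.}
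Let $\psi(X)=-\log\det(I-X'X)$ if $X'X<I$, and $\psi(X)=\infty$ otherwise.
This function is non-negative, lower semicontinuous, and strictly convex on
its domain. Put $\mathcal I(T)=\E\psi(T)$. By (\ref{wp}), the models $Q$ with
$\mathcal I(L_0+L_1QL_2)<\infty$ are uniformly bounded. Weak compactness in
$L^2$ therefore gives a minimizer $Q$ obeying $\cS$. It is unique, and hence
has real coefficients. Put
\[ T=L_0+L_1QL_2,\qquad Z=(I-T'T)^{-1}T'. \]
We must show that $\|T\|_\infty<1$ and that $Q$ is rational of bounded order.

\paragraph{Step 2.}
We claim that
\begin{equation}\label{kkt}
Z\in L^1,\qquad [L_2ZL_1]_{r,i}\in\mathcal H^1\quad\text{for }(i,r)\in\cS.
\end{equation}
This is a form of the optimality condition in \cite{Les14}, which we need
before knowing that $\|T\|_\infty<1$.

For continuous matrix functions $X$ on $\mathbb T$, let $v(X)$ be the infimum
of $\mathcal I(L_0+X+L_1\tilde QL_2)$ over bounded analytic $\tilde Q$ obeying
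$\cS$. The functional $v$ is convex and is bounded near $X=0$. Hence there is
a finite matrix measure $M$ such that
\[ v(X)\ge v(0)+2\re\int\tr(X\,dM)\qquad\text{for all }X. \]
Since $v(L_1\Delta L_2)=v(0)$ for all polynomials $\Delta$ obeying $\cS$, the
measures $[L_2\,dM\,L_1]_{r,i}$ with $(i,r)\in\cS$ annihilate all polynomials.
By the F. and M. Riesz theorem, they are absolutely continuous, with
densities in $w\mathcal H^1$. Writing $M_a$ for the density of $M$ and $M_s$
for its singular part, we obtain
\[ \E\tr((T-L_0)M_a)=0,\qquad \int\tr((T_0-L_0)\,dM_s)=0. \]

For continuous $X$ we have
\[ \mathcal I(X)\ge v(X-L_0)\ge\mathcal I(T)+2\re\int\tr((X-L_0)\,dM). \]
Now let $X$ be measurable with $\|X\|_\infty<1$. Approximate it by continuous
functions, with norms bounded by a constant below $1$, which converge to $X$
almost everywhere and to $T_0$ almost everywhere with respect to $|M_s|$. In
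the limit,
\[ \mathcal I(X)-2\re\E\tr(XM_a)\ge\mathcal I(T)-2\re\E\tr(TM_a). \]
By scaling $X$, this extends to all $X$ with $\mathcal I(X)<\infty$. Thus, for
almost every $w$, the matrix $T(w)$ minimizes $\psi(X)-2\re\tr(XM_a(w))$.
Differentiation gives $M_a=Z$, which proves (\ref{kkt}).

\paragraph{Step 3.}
Let $\cM$ be the algebra of functions $f$ on $\mathbb T$ such that
$qf\in\mathcal H^\alpha$ for some polynomial $q\ne0$ (a {\sl denominator} of
$f$) and some $\alpha>0$. We use the classical reflection principle for
extremal problems (compare \cite{MR50}):
\begin{equation}\label{reflect}
f\in L^1,\quad f\in\cM,\quad \bar f\in\cM\qquad\Longrightarrow\qquad
f\text{ is rational and bounded on }\mathbb T.
\end{equation}
Indeed, let $q_1,q_2$ be denominators of $f,\bar f$, of degrees $n_1,n_2$.
Since $\mathcal H^\alpha\cap L^1\subset\mathcal H^1$, both
$g=w^{n_2}q_1\bar q_2f$ and $w^{n_1+n_2}\bar g$ are in $\mathcal H^1$. So $g$
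is a polynomial, and $f$ is rational of degree at most $n_1+n_2$. Being
integrable, $f$ has no poles on $\mathbb T$.

After permuting rows and columns, $\cS$ is a {\sl staircase}: together with
$(i,r)$, it contains all $(i_1,r_1)$ with $i_1\ge i$ and $r_1\le r$. Apply
Gram--Schmidt orthogonalization to the columns of $L_1$, starting from the
last, and to the rows of $L_2$, starting from the first. Complete the
resulting systems to bases, normalizing by scalar spectral factors
throughout. This gives
\[ L_1=U\begin{bmatrix}0\\ A\end{bmatrix},\qquad
L_2=\begin{bmatrix}B&0\end{bmatrix}V, \]
where all factors are rational, $U,V$ are unitary on $\mathbb T$, and $A,B$
are lower triangular and invertible.

In the next step we write $T,Z$ for $U'TV'$, $VZU$, which preserves the
formula for $Z$. Multiplication by lower triangular matrices preserves a
staircase pattern. Hence, for the staircase
$\hat\cS=\{(p-m+i,r):(i,r)\in\cS\}$, all entries of $T$ are in $\cM$, the
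entries $[T]_{i,r}$ with $(i,r)\notin\hat\cS$ are rational, and, by
(\ref{kkt}), $[Z]_{r,i}\in\cM$ for $(i,r)\in\hat\cS$.

\paragraph{Step 4.}
We prove by induction on $r-i$ that $[Z]_{r,i}\in\cM$ for all $i,r$. Let
$(i,r)\notin\hat\cS$. By the induction hypothesis, all other entries
$[Z]_{r_1,i_1}$ with $i_1\ge i$ and $r_1\le r$ are in $\cM$. Partition
\[ T=\begin{bmatrix}T_{11}&T_{12}\\ T_{21}&T_{22}\end{bmatrix} \]
so that $T_{12}$ occupies rows $1,\dots,i$ and columns $r,\dots,d$. Other
blocks may be empty. The block $T_{12}$ does not meet $\hat\cS$, so it is
rational. As in Parrott's completion theorem \cite{Par78}, put
\[ W=(I-T_{12}'T_{12})^{-1},\qquad P=I-T_{22}WT_{22}',\qquad
K=T_{21}+T_{22}WT_{12}'T_{11}. \]
Then $W$ is rational, $K$ has entries in $\cM$, and $0<P\le I$ almost
everywhere.

Let $Y=(I-TT')^{-1}=I+TZ$. For any vector $u$, the vectors $y=Yu$ and $x=Zu$
satisfy $y=u+Tx$ and $x=T'y$. Eliminating $y_1$ from the partitioned
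equations gives
\begin{align}
x_2&=WT_{12}'(u_1+T_{11}x_1)+WT_{22}'y_2,\label{el1}\\
Py_2&=u_2+Kx_1+T_{22}WT_{12}'u_1.\label{el2}
\end{align}
Let $Z_0$ be the block of $Z$ in rows $1,\dots,r-1$ and columns
$i+1,\dots,p$. Setting $u_1=0$ in (\ref{el2}) shows that
\[ G:=I+KZ_0=PY_{22}. \]
The first expression shows that $G$ has entries in $\cM$. The second shows
that its eigenvalues are positive and that $\tr G\le\tr Y\in L^1$. By
(\ref{reflect}), $\tr G$ is bounded. Then $\det G$ is positive and bounded, so
it is rational, again by (\ref{reflect}). Hence $G^{-1}$ has entries in $\cM$.

Now let $u_1$ be the $i$-th coordinate vector, and choose $u_2$ pointwise so
that $y_2=0$. This is possible because $Y_{22}>0$. Then $x_1=\zeta+Z_0u_2$,
where $\zeta$ has entries $[Z]_{1,i},\dots,[Z]_{r-1,i}$, and (\ref{el2})
becomes
\[ Gu_2=-K\zeta-T_{22}WT_{12}'u_1. \]
Therefore $u_2$, $x_1$ and, by (\ref{el1}), $x_2$ have entries in $\cM$. The
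first entry of $x_2$ is $[Z]_{r,i}+\sum_{i_1>i}[Z]_{r,i_1}[u]_{i_1}$. It
follows that $[Z]_{r,i}\in\cM$.

\paragraph{Step 5.}
The Hermitian matrix $Y=I+TZ$ now has entries in $\cM\cap L^1$. By
(\ref{reflect}) it is rational and bounded, so $\|T\|_\infty<1$. Both $T$ and
$T'=ZY^{-1}$ have entries in $\cM$, so $T$ is rational. By (\ref{wp}), so is
$Q$.

The argument started from functions with denominator $1$ and from the entries
of $L_0,L_1,L_2$. The number of arithmetic operations, spectral factorizations
and applications of (\ref{reflect}) is bounded in terms of the dimensions.
Each of them produces degrees bounded in terms of the preceding ones. This
proves the bound on the order.

\subsection{A Lemma on Rational Functions}\label{sec:alg}

\begin{lem}\label{lem:alg}
Let $\ell\in\mathbb Q[x]$ have degree one, and let $c$ be a polynomial of
degree $N\ge24$ whose $N+1$ coefficients are algebraically independent over
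$\mathbb Q$. Let $t$ be a non-constant rational function, and put
$\Phi=\ell\cdot(t-c)$. Suppose that, for infinitely many $\tau$, there are
four distinct points at which $t$ equals $\tau$ and $\Phi$ takes a common
value. Then $\Phi=\alpha+\beta t$ for some constants $\alpha,\beta$.
\end{lem}

\paragraph{Step 1.}
By L\"uroth's theorem, $\mathbb C(t,\Phi)=\mathbb C(v)$ for some rational
function $v$. We may assume that $v(\infty)=\infty$. Write $t=A(v)$ and
$\Phi=B(v)$ with rational $A,B$, so that
\begin{equation}\label{lur}
\ell c=\ell A(v)-B(v).
\end{equation}
Since $v$ is a rational function of $t$ and $\Phi$, the map $(A,B)$ is
injective outside a finite set. The hypothesis therefore gives $\deg v\ge4$.

\paragraph{Step 2.}
Let $v_0\in\mathbb C\cup\{\infty\}$ be a pole of $A$ or $B$, and let $r$ be
the larger of the two pole orders. Put $\xi=v-v_0$, or $\xi=1/v$ if
$v_0=\infty$. Near each finite zero of $\xi$, (\ref{lur}) gives
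\[ \xi^r\ell c=A_0\ell-B_0+O(\xi), \]
where the leading coefficients $A_0,B_0$ are not both zero. Thus the non-zero
polynomial $A_0\ell-B_0$, of degree at most one, vanishes there to at least
the same order as $\xi$. So $\xi$ has at most one finite zero, counting
multiplicity.

For finite $v_0$ this contradicts $\deg v\ge4$. Hence $A$ and $B$ are
polynomials, and the larger of their degrees is some $r\ge1$. The case
$v_0=\infty$ shows that $v$ is the sum of a polynomial of degree $n\ge3$ and
at most one term $b/(x-x_0)$. As $x\to\infty$, we have
$\ell c=v^r(A_0\ell-B_0+O(x/v))$, and so $rn\le N+1$.

\paragraph{Step 3.}
By (\ref{lur}), the coefficients of $c$ lie in the field generated over
$\mathbb Q$ by the at most $n+2r+5$ numbers which define $v$, $A$ and $B$. If
$r\ge2$, then $(n-3)(r-2)\ge0$ gives $2n+3r\le N+7$, and
\[ n+2r+5=\tfrac23(2n+3r)-\tfrac n3+5\le\tfrac{2N+26}3<N+1. \]
This contradicts algebraic independence. Thus $r=1$. As $A$ is not constant,
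$B$ is an affine function of $A$, which proves the lemma.

\subsection{A Finite Dimensional Consequence of Rationality}
Given positive weights $\mu_1,\dots,\mu_n$ with sum $1$, and
$z\in\mathbb R^n$, let $\rho_\mu(z)$ be the gauge of a function which equals
$z_i$ on a cell of measure $\mu_i$. For a vector $s>0$ with $\rho_\mu(s)<1$,
consider the problem
\begin{equation}\label{fill}
\sum_i\mu_i\log(z_i^2-s_i^2)\to\max,\qquad z>s,\quad\rho_\mu(z)\le1.
\end{equation}
By compactness and strict concavity, it has a unique solution.

\begin{lem}\label{lem:fill}
Let $d=m=k$, let $\cS$ contain the diagonal, and let $(\rho,\cS)$ be rational.
Then, for all $n$, $\mu$ and non-constant $s$ as above, the solution of
(\ref{fill}) satisfies
\begin{equation}\label{affine}
z_i^2-s_i^2=\alpha+\beta s_i^2\qquad(i=1,\dots,n)
\end{equation}
for some real $\alpha,\beta$.
\end{lem}

\paragraph{Step 1.}
We work with functions of $\theta\in[0,\pi]$, extended evenly when necessary,
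and write $x=\cos\theta$. Divide each quarter of $[0,\pi]$ into intervals of
relative lengths $\mu_1,\dots,\mu_n$. Regard $s$ and the solution $z$ as step
functions, equal to $s_i$ and $z_i$ on the $i$-th interval of each quarter.

Choose real polynomials $c_\nu$, $\nu\ge2$, of degree at least $24$ and with
algebraically independent coefficients, such that
\[ 0<c_\nu(\cos\theta)\le s(\theta)^2\quad\text{for all }\theta,\qquad
c_\nu(\cos\theta)\to s(\theta)^2\quad\text{almost everywhere}. \]
To obtain them, approximate $s^2$ strictly from below by positive continuous
functions, apply the Weierstrass theorem, and perturb the coefficients. Put
\[ a_\nu=\frac1\nu,\qquad
\ell_\nu(x)=\frac{1+a_\nu^2-2a_\nu x}{1-a_\nu^2}. \]
Then $1/\ell_\nu$ is the Poisson kernel at $a_\nu$, and it tends to $1$
uniformly. In Steps 2 and 3 we fix $\nu$ and omit it. Let $V$ be the supremum
of
\[ \Psi(\sigma)=\E\left[\ell^{-1}\log(\sigma^2-c)\right] \]
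over bounded measurable $\sigma\ge\sqrt c$ with $\rho(\sigma)\le1$. It is
finite, by (R1) and because $\sigma=z$ is admissible.

\paragraph{Step 2.}
We show that $V$ is attained at $\sigma=\sqrt{t(x)}$ with $t$ rational. Let
$C$ be a real polynomial with $|C(e^{j\theta})|^2=c(\cos\theta)$. Consider
(\ref{mm}) with
\[ L_0=\begin{bmatrix}e^{V/2}I_d\\ C(w)I_d\end{bmatrix},\qquad
L_1=\begin{bmatrix}(w-a)I_d\\ 0\end{bmatrix},\qquad L_2=I_d. \]
The cost of $Q=qI_d$ is $\rho(\sqrt{|f|^2+c})$, where $f=e^{V/2}+(w-a)q$ can
be any element of $\mathbf H^\infty$ with $f(a)=e^{V/2}$. If $\sigma$ is
admissible and $\Psi(\sigma)=V-\epsilon$, then the outer function with
$|f|^2=e^\epsilon(\sigma^2-c)$ and $f(a)>0$ is such an element. Its cost is at
most $e^{\epsilon/2}$. So the infimum in (\ref{mm}) is at most $1$.

Let $Q$ be a rational optimum. The cost of $\Pi'Q\Pi$ is the same for all
signed permutation matrices $\Pi$, and the average of these models is
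$(\tr Q/d)I_d$. By convexity, this average costs at most $1$. For the
corresponding rational $f$, we have $|f|^2+c=t(x)$ with $t$ rational and
continuous on $[-1,1]$. The function $\sqrt t$ is admissible, and Jensen's
inequality gives $\Psi(\sqrt t)\ge\log f(a)^2=V$.

\paragraph{Step 3.}
Put $\Phi=\ell\cdot(t-c)=\ell|f|^2$, which has finitely many zeros. Let
$x_1=\cos\theta_1$ and $x_2=\cos\theta_2$ be distinct points of $(-1,1)$ at
which $t$ has a common value $\tau$, while $\dot t\ne0$ and $\Phi>0$. We claim
that $\Phi(x_1)=\Phi(x_2)$.

Suppose that $\Phi(x_1)<\Phi(x_2)$. Choose short intervals $\Theta_1,\Theta_2$
of equal length, with an endpoint at $\theta_1$ and $\theta_2$ respectively,
such that $t<\tau$ inside $\Theta_1$ and $t>\tau$ inside $\Theta_2$. Exchange
the values of $t$ on these intervals by a translation. This preserves
$\rho(\sqrt t)$ and, for short intervals, admissibility. Let $\Delta>0$ be the
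resulting increase of $t$ on $\Theta_1$. By the mean value theorem, $\Psi$
changes by
\[ \frac1\pi\int_{\Theta_1}\Delta(\theta)
\left(\frac1{\Phi(x_1)}-\frac1{\Phi(x_2)}+o(1)\right)d\theta, \]
where $o(1)$ tends to zero uniformly as the intervals shrink. The change is
eventually positive, contradicting maximality.

\paragraph{Step 4.}
The maximizers $\sigma_\nu=\sqrt{t_\nu}$ converge to $z$ in measure. To see
this, put
\[ g_\nu=\frac{2z}{z^2-c_\nu}\le g=\frac{2z}{z^2-s^2},\qquad
D(y)=y-1-\log y. \]
Concavity of $y\mapsto\log(y^2-c_\nu)-\log y$ gives
\[ \log(\sigma_\nu^2-c_\nu)-\log(z^2-c_\nu)\le
g_\nu(\sigma_\nu-z)-D(\sigma_\nu/z). \]
By (R2), the vector of averages of $\sigma_\nu$ over the $n$ cells lies in the
unit ball of $\rho_\mu$. First order optimality of $z$ in (\ref{fill}) then
implies $\E[g\sigma_\nu]\le\E[gz]$. Since
$\Psi_\nu(\sigma_\nu)\ge\Psi_\nu(z)$, we obtain
\[ \E\left[\ell_\nu^{-1}D(\sigma_\nu/z)\right]\le
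\|\ell_\nu^{-1}\|_\infty\,\E[gz]-\E\left[\ell_\nu^{-1}g_\nu z\right]\to0. \]
As $D\ge0$ is bounded away from zero outside each neighborhood of $1$, the
claim follows.

\paragraph{Step 5.}
If $z$ is constant, (\ref{affine}) holds with $\beta=-1$. Otherwise, fix a
compact interval of positive length inside $(\min z^2,\max z^2)$. By Step 4
and continuity, for large $\nu$ the function $t_\nu$ takes every value from
this interval in the interior of each of the four quarters. Step 3 applies to
all but finitely many of these values. By Lemma~\ref{lem:alg},
\[ \ell_\nu\cdot(t_\nu-c_\nu)=\alpha_\nu+\beta_\nu t_\nu. \]
Pass to a subsequence along which $t_\nu\to z^2$ almost everywhere.
Evaluation at two points of convergence with different values of $z$ shows
that $\alpha_\nu,\beta_\nu$ have real limits. Hence
$z_i^2-s_i^2=\alpha_\infty+\beta_\infty z_i^2$. Here $\beta_\infty\ne1$,
because $s$ is not constant. Solving for $z_i^2$ gives (\ref{affine}).

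\subsection{Identification of the Gauge}\label{sec:gauge}

\begin{lem}\label{lem:gauge}
Suppose that a symmetric gauge $\rho$ satisfies the conclusion of
Lemma~\ref{lem:fill}. If $\phi(\rho)=0$, then $\rho$ is the $L^2$ norm. In all
cases, (\ref{entropic}) holds with the function $F$ in (\ref{canon}).
\end{lem}

The idea is to add a peak of vanishing width. The greatest height which the
peak can have without increasing the gauge will identify the entropy level.

\paragraph{Step 1.}
Fix $\mu$ and write $\phi=\phi(\rho)$. For $0<\delta<1$, let $R_\delta(x,h)$
be the gauge of the vector $(x,h)\in\mathbb R^{n+1}$ with weights
$((1-\delta)\mu,\delta)$. Let $x\ge0$ and $h\ge0$. If $h\ge\max x$, then
$R_\delta(x,h)$ is monotone in $\delta$. If $h\le\max x$, then (R2) gives
\[ R_\delta(x,h)\le(1+\delta/\min_i\mu_i)\,\rho_\mu(x), \]
and, with (R3), $R_\delta(x,h)\to\rho_\mu(x)$ as $\delta\to0$.

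The norms $R_\delta$ are uniformly Lipschitz by (R1). So they converge locally
uniformly to a seminorm $R$ which is monotone on non-negative vectors. There
it satisfies
\begin{equation}\label{Rb}
\max\{\rho_\mu(x),\phi h\}\le R(x,h)\le\rho_\mu(x)+\phi h,
\end{equation}
and $R(x,h)=\rho_\mu(x)$ whenever $h\le\max x$.

\paragraph{Step 2.}
Let $s>0$ be non-constant, and let $h>0$ satisfy $R(s,h)<1$. Let $z$ maximize
$\Lambda(z)=\sum\mu_i\log(z_i^2-s_i^2)$ subject to $z>s$ and $R(z,h)\le1$. Put
\[ \bar h=\sup\{h_1:R(z,h_1)\le1\}, \]
so that $\max\{h,\max z\}\le\bar h\le\infty$. We claim that, for some
$\alpha>0$,
\begin{equation}\label{gap}
z_i^2-s_i^2=\alpha\left(1-s_i^2/\bar h^2\right).
\end{equation}

For small $\delta$, let $(z^\delta,h^\delta)$ solve (\ref{fill}) with data
$(s,h)$ and weights $((1-\delta)\mu,\delta)$. By hypothesis,
\[ (z_i^\delta)^2-s_i^2=\alpha_\delta+\beta_\delta s_i^2,\qquad
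(h^\delta)^2-h^2=\alpha_\delta+\beta_\delta h^2. \]
As $\delta\to0$, the vectors $z^\delta$ stay bounded by (R1). Since $s$ is not
constant, so do $\alpha_\delta,\beta_\delta$, and hence $h^\delta$. Let
$(z^0,h^0)$ be a limit point. Then $h^0\ge h$ and $R(z^0,h^0)\le1$.

If $y$ lies on the open segment between $s$ and $z$, then $R(y,h)<1$. So, for
some fixed $\epsilon>0$, the vector $(y,h+\epsilon)$ is admissible for all
small $\delta$. Comparing objective values and letting $\delta\to0$ gives
$\Lambda(z^0)\ge\Lambda(y)$. Therefore $z^0=z$. We conclude that
$z_i^2-s_i^2=\alpha+\beta s_i^2$, where $\alpha,\beta$ are determined by $z$
and $s$, and that
\begin{equation}\label{peak}
h^2\le h^2+\alpha+\beta h^2=(h^0)^2\le\bar h^2.
\end{equation}

If $h<h_1<\bar h$, then $R(s,h_1)<1$, and $z$ is also the maximizer with $h_1$
in place of $h$. So (\ref{peak}) holds for $h_1$, with the same
$\alpha,\beta$. When $\bar h<\infty$, letting $h_1\to\bar h$ (or using
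(\ref{peak}) itself if $h=\bar h$) gives $\alpha+\beta\bar h^2=0$. This is
(\ref{gap}).

When $\bar h=\infty$, (\ref{peak}) gives $\beta\ge0$. Repeat the construction
with $h_1>\max z$, so that $h^\delta>z_1^\delta$ for small $\delta$. Moving
these two entries toward their weighted mean does not increase $R_\delta$.
Optimality therefore requires
\[ \frac{z_1^\delta}{(z_1^\delta)^2-s_1^2}\le
\frac{h^\delta}{(h^\delta)^2-h_1^2}. \]
In the limit,
$z_1(\alpha+\beta h_1^2)\le(z_1^2-s_1^2)\sqrt{h_1^2+\alpha+\beta h_1^2}$.
Letting $h_1\to\infty$ gives $\beta=0$, and (\ref{gap}) holds again.

\paragraph{Step 3.}
Let $x>0$ be non-constant, and let $h>0$. We claim that there are a
subgradient $g$ of $R(\cdot,h)$ at $x$ and a number $h_*\in[h,\infty]$ with
the following properties.
\begin{itemize}
\item[(i)] $R(x,\gamma)\le R(x,h)$ for $0<\gamma<h_*$.
\item[(ii)] If $\sum\mu_i\eta_i=0$ and $(\eta_i-\eta_r)(x_i-x_r)\le0$ for all
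$i,r$, then
\[ \Sigma(\gamma)=\sum_i g_i\eta_i\,\frac{\gamma^2-x_i^2}{x_i} \]
is non-negative for $0<\gamma\le h_*$ and non-positive for $\gamma\ge h_*$.
\item[(iii)] If $\phi=0$, then $g$ is proportional to $(\mu_ix_i)_i$.
\end{itemize}

By homogeneity, assume that $R(x,h)=1$. Apply Step 2 to $s=(1-\epsilon)x$ and
$(1-\epsilon)h$, obtaining $z^\epsilon$ and $\bar h_\epsilon$. The constraint
is active at $z^\epsilon$. By the Lagrange multiplier rule,
$R(\cdot,(1-\epsilon)h)$ has a subgradient at $z^\epsilon$ with entries
\begin{equation}\label{mult}
g_i^\epsilon=\frac{\kappa_\epsilon\mu_iz_i^\epsilon}{(z_i^\epsilon)^2-s_i^2},
\qquad\kappa_\epsilon>0.
\end{equation}
The vectors $z^\epsilon,g^\epsilon$ are bounded. Along a sequence
$\epsilon\to0$, let $z^\epsilon\to z\ge x$, $g^\epsilon\to g$, and
$\bar h_\epsilon\to h_*\in[h,\infty]$. Then $R(z,h)=1$, and $g$ is a
subgradient of $R(\cdot,h)$ at $z$. For $\gamma<h_*$ we have
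$R(x,\gamma)\le R(z,\gamma)\le1$, which is (i).

If $z>x$, then the convex function $R(\cdot,h)$ is constant on the box between
$x$ and $z$, which has interior points. So it is minimal at $x$, and we can
replace $g$ with $0$.

Otherwise, one of the denominators in (\ref{mult}) tends to zero, which forces
$\kappa_\epsilon\to0$. Then $g_i=0$ whenever $z_i>x_i$. Consequently $g$ is a
subgradient at $x$ as well, and (\ref{gap}) gives
\[ \frac{g_i}{x_i}=\lim\frac{g_i^\epsilon}{z_i^\epsilon}
=\lim\frac{\tilde\kappa_\epsilon\mu_i}{1-s_i^2/\bar h_\epsilon^2},
\qquad\tilde\kappa_\epsilon>0. \]
If $\phi=0$, then $\bar h_\epsilon=\infty$ by (\ref{Rb}), and (iii) follows.
Finally,
\[ \Sigma(\gamma)=\lim\tilde\kappa_\epsilon\sum_i\mu_i\eta_i\,
\frac{\gamma^2-s_i^2}{1-s_i^2/\bar h_\epsilon^2}. \]
The fraction decreases in $s_i$ if $\gamma<\bar h_\epsilon$, and increases if
$\gamma>\bar h_\epsilon$. Chebyshev's sum inequality gives (ii) for
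$\gamma\ne h_*$, and continuity gives it for $\gamma=h_*$.

\paragraph{Step 4.}
A convex function composed with a smooth path $x(\tau)$ is locally Lipschitz.
Wherever the composition is differentiable, its derivative equals
$\sum g_i\dot x_i$ for {\sl every} subgradient $g$ at $x(\tau)$.

Suppose that $\phi=0$, so that $R(x,h)=\rho_\mu(x)$. Join a non-constant $x>0$
to a constant vector by an arc of positive vectors on which $\sum\mu_ix_i^2$
is fixed, and on which only the endpoint is constant. By (iii), $\rho_\mu$
does not change along the arc. Hence $\rho_\mu(x)^2=\sum\mu_ix_i^2$. As $\mu$
is arbitrary, uniform approximation shows that $\rho$ is the $L^2$ norm. In
this case (\ref{canon}) gives $F(e,\gamma)=e$, and (\ref{entropic}) holds.

\paragraph{Step 5.}
Suppose that $\phi>0$. Let $x>0$ be non-constant, let $\gamma>\max x$, and let
$e=e_\gamma(x)$, computed with the weights $\mu$. Define a path of positive
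vectors by
\[ \gamma^2-x_i(\tau)^2=(\gamma^2-x_i^2)^{1-\tau}(\gamma^2-e^2)^\tau
\qquad(0\le\tau\le1). \]
It joins $x$ to the constant vector with entries $e$, and
\[ \dot x_i(\tau)=\eta_i\,\frac{\gamma^2-x_i(\tau)^2}{2x_i(\tau)},\qquad
\eta_i=\log\frac{\gamma^2-x_i^2}{\gamma^2-e^2}. \]
For $\tau<1$ the vector $x(\tau)$ is non-constant, and $\eta$ satisfies the
hypotheses of (ii) at $x(\tau)$. Put $h_0=\min x$ and
\[ a(\tau)=R(x(\tau),\gamma),\qquad
b(\tau)=\rho_\mu(x(\tau))=R(x(\tau),h_0). \]
Note that $a(1)=F(e,\gamma)$, with $F$ given by (\ref{canon}).

Step 3 with $h=\gamma$ gives $\dot a=\Sigma(\gamma)/2\ge0$ almost everywhere.
Therefore
\begin{equation}\label{upper}
\rho_\mu(x)\le R(x,\gamma)\le F(e_\gamma(x),\gamma).
\end{equation}
Now consider a time at which $a>b$ and both derivatives exist. By convexity,
$R(x(\tau),\cdot)$ is strictly increasing on $[\gamma,\infty)$. So for
$h=\gamma$, (i) forces $h_*=\gamma$, and (ii) gives $\dot a=0$. For $h=h_0$,
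(i) forces $h_*\le\gamma$, and (ii) gives $\dot b\le0$. It follows that if
$a(0)>b(0)$, then $a-b$ stays positive and $a$ is constant. In other words,
\begin{equation}\label{equal}
R(x,\gamma)>\rho_\mu(x)\qquad\Longrightarrow\qquad
F(e_\gamma(x),\gamma)=R(x,\gamma).
\end{equation}

The function $\gamma\mapsto R(x,\gamma)$ is continuous and equals
$\rho_\mu(x)$ at $\gamma=\max x$. It is unbounded by (\ref{Rb}), so it takes
all values greater than $\rho_\mu(x)$. Thus (\ref{upper}) and (\ref{equal})
prove (\ref{entropic}) for positive non-constant simple functions. For general
bounded $f$, approximate $|f|$ uniformly from above by such functions $f_\nu$.
Since $F(e,\gamma)$ is continuous and non-decreasing in $e$,
\[ \rho(f)=\inf_\nu\inf_{\gamma>\|f_\nu\|_\infty}F(e_\gamma(f_\nu),\gamma)
=\inf_{\gamma>\|f\|_\infty}F(e_\gamma(f),\gamma). \]

\subsection{Proof of Theorem~\ref{thm:class}, Except Necessity in (b)}
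\label{sec:class}

\paragraph{Step 1.}
If (\ref{mm}) has a minimizing sequence of rational models of bounded order,
then a subsequence converges to a rational optimum with the same order bound.

Indeed, the models are bounded in $L^1(\mathbb T)$ by (R1) and (\ref{wp}).
Write each entry as a ratio of polynomials of bounded degree, where the
denominator has no zeros in $\mathbb D$ and has maximum modulus $1$ on
$\mathbb T$. The numerators are then bounded, so all coefficients converge
along a subsequence. The limit has no poles in $\mathbb D$ by Hurwitz's
theorem. It has none on $\mathbb T$, since it is integrable by Fatou's lemma.
It is optimal by (R3). Its Taylor coefficients are the limits of those of the
sequence, so the rank of its Hankel matrix obeys the same bound.

\paragraph{Step 2.}
Let $\rho$ be entropic and $\cS$ nested. For any $T=L_0+L_1QL_2$ with $Q$
obeying $\cS$, and any $\gamma>\|T\|_\infty$, the error
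$T_\gamma=L_0+L_1Q_\gamma L_2$ satisfies
\[ \|T_\gamma\|_\rho\le F(e_\gamma(T_\gamma),\gamma)\le F(e_\gamma(T),\gamma). \]
Hence the models $Q_\gamma$ contain a minimizing sequence for (\ref{mm}).
Lemma~\ref{lem:ent} and Step 1 give sufficiency in (a), with the order bound.

For $\rho=L^2$ and any pattern, stack the columns of $T$ as in
\cite{RL06,LL13}. This gives an unconstrained problem with $d=1$, whose
variable is the column of free entries of $Q$. Its coefficient consists of
columns of $L_2^{\mathsf T}\otimes L_1$, so the problem is well posed. As the
$L^2$ norm is entropic, sufficiency in (b) follows.

\paragraph{Step 3.}
If $d=m=k$, $\cS$ contains the diagonal, and $(\rho,\cS)$ is rational, then
$\rho$ is entropic by Lemmas \ref{lem:fill} and \ref{lem:gauge}. This holds
whether or not $\cS$ is nested, and it proves necessity in (a). By Step 2,
every entropic gauge forms a rational pair with the full pattern. The same two
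lemmas therefore apply to it and give (c).

\subsection{Proof of Theorem~\ref{thm:ex} and of Necessity in
Theorem~\ref{thm:class}(b)}
Let $d=m=k$, and let $\cS$ be a pattern which is not nested. Let $\rho$ be an
entropic gauge other than $L^2$. In view of the previous step, it suffices to
produce a problem without a rational optimum. By Theorem~\ref{thm:class}(c),
we may use the function $F$ in (\ref{canon}), for which
$F(e,\gamma)\ge\phi(\rho)\gamma$ and $\phi(\rho)>0$.

\paragraph{Step 1.}
Since $\cS$ is not nested, there are $(i_1,r_1),(i_2,r_2)\in\cS$ with
$(i_1,r_2),(i_2,r_1)\notin\cS$. Let $E_1$ consist of columns $i_1,i_2$ of
$I_d$, and $E_2$ of columns $r_1,r_2$. Take
\[ L_0=\begin{bmatrix}E_1E_2'\\ (I_2+wJ_2)E_2'\end{bmatrix},\qquad
L_1=\begin{bmatrix}wI_d\\ 0\end{bmatrix},\qquad L_2=I_d. \]
The problem in Theorem~\ref{thm:ex} is the case $E_1=E_2=I_2$.

If $Q$ obeys $\cS$, then $\hat Q=E_1'QE_2$ is diagonal. Replacing $Q$ with
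$E_1\hat QE_2'$ multiplies the error on both sides by orthogonal projections,
so it does not increase the cost. Swapping the two diagonal entries of
$\hat Q$ then preserves the singular values. As in \cite{Meg13}, convexity
allows us to replace $\hat Q$ with its average $qI_2$. Both replacements
preserve rationality.

Write $x=\cos\theta$ and $u(\theta)=|1+e^{j\theta}q(e^{j\theta})|^2$. The
squared singular values of the error are now
\[ u+2+2x,\qquad u+2-2x,\qquad\text{and $d-2$ zeros}. \]
For any bounded $u\ge0$ on $[0,\pi]$, let $\sigma[u]$ denote the singular
value function given by this list, and put $N(u)=\rho(\sigma[u])$. Let
$\mathcal U$ be the set of such $u$ with $\E\log u\ge0$. Every $q$ gives an
element of $\mathcal U$, by Jensen's inequality. Conversely, if
$u\in\mathcal U$, then $u\exp(-\E\log u)\le u$ is the squared modulus of an
outer function of the form $1+wq$. So the infimum in (\ref{mm}) equals
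$N_*=\inf_{\mathcal U}N$.

\paragraph{Step 2.}
Since $\E\log(2-2|x|)<\E\log(2-2x)=0$, there is a unique $\Gamma_0>2$ with
$\E\log(\Gamma_0-2|x|)=0$. For $\Gamma\ge\Gamma_0$ and $0<\lambda\le1$, put
\[ u_{\Gamma,\lambda}=
\tfrac12\left((1+\lambda)\Gamma-\sqrt{(1-\lambda)^2\Gamma^2+16\lambda x^2}\right). \]
This function is jointly continuous in $(\Gamma,\lambda,x)$ and satisfies
$0<u_{\Gamma,\lambda}\le\lambda\Gamma$. It is never a rational function of
$x\in[-1,1]$: for $\lambda<1$ the radicand has simple roots, and
$u_{\Gamma,1}=\Gamma-2|x|$. For $\lambda<1$, it is the root in
$(0,\Gamma-2|x|)$ of
\[ (1-\lambda)u(\Gamma-u)=\lambda\left((\Gamma-u)^2-4x^2\right). \]
Hence it minimizes, over that interval, the convex function
\begin{equation}\label{lagr}
u\mapsto-\log\left((\Gamma-u)^2-4x^2\right)-\frac{2\lambda}{1-\lambda}\log u.
\end{equation}

Let $u\in\mathcal U$, $\gamma>\|\sigma[u]\|_\infty$ and $\Gamma=\gamma^2-2$.
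Then $u<\Gamma-2|x|$ almost everywhere, so $\Gamma>\Gamma_0$. By continuity,
$\E\log u_{\Gamma,\lambda}=0$ for some $\lambda\in[1/\Gamma,1)$. Averaging
(\ref{lagr}) shows that
$e_\gamma(\sigma[u_{\Gamma,\lambda}])\le e_\gamma(\sigma[u])$. Therefore
\begin{equation}\label{dom}
N(u_{\Gamma,\lambda})\le F(e_\gamma(\sigma[u]),\gamma).
\end{equation}

\paragraph{Step 3.}
Choose a sequence of pairs $(u,\gamma)$ along which the right side of
(\ref{dom}) tends to $N_*$. The levels $\gamma$ are bounded, because
$F(e,\gamma)\ge\phi(\rho)\gamma$. So the parameters have a limit point with
$\Gamma\ge\Gamma_0$ and $1/\Gamma\le\lambda\le1$. The corresponding function
$u_0=u_{\Gamma,\lambda}$ satisfies $\E\log u_0=0$ and $N(u_0)=N_*$. Since
$\log u_0$ is Lipschitz on $\mathbb T$, the outer function $1+wq$ with squared
modulus $u_0$ is continuous on the closed disc. This is the optimum described
in Theorem~\ref{thm:ex}.

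\paragraph{Step 4.}
Suppose that some rational $Q$ is optimal. Step 1 then gives
$u_1\in\mathcal U$, rational in $x$, with $N(u_1)=N_*$. It differs from $u_0$
on a set of positive measure. Put
\[ u_2=\left(\frac{\sqrt{u_0}+\sqrt{u_1}}2\right)^2. \]
The functional $N$ is convex in $\sqrt u$, so $N(u_2)\le N_*$. Strict concavity
of the logarithm gives $\E\log u_2>0$, and so $\kappa u_2\in\mathcal U$ for
some $\kappa<1$. As $u_2$ is bounded away from zero,
$\sigma[\kappa u_2]\le\kappa_1\sigma[u_2]$ for some $\kappa_1<1$. Hence
$N(\kappa u_2)<N_*$, a contradiction. This completes the proofs of Theorems
\ref{thm:ex} and \ref{thm:class}. Theorem~\ref{thm:diag} follows, since a
diagonal pattern of size at least two is not nested.

\end{document}
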